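\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\head}[1]{\bigskip\begin{center}{\sffamily #1}\end{center}\nopagebreak}
\newcommand{\subhead}[1]{\medskip\noindent{\sffamily #1}\par\nopagebreak\smallskip}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\scshape A Short Proof of the Dawson--M\"uller Consistency Theorem
for Conditional Quantile Trajectories}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

\noindent When each subject in a longitudinal study is followed only briefly,
long-term quantile trajectories can be recovered by numerically integrating an
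estimated autonomous differential equation. Dawson and M\"uller considered
estimates of the right-hand side that converge uniformly at a rate $\beta_n$,
where $n\beta_n\to\infty$, and have a uniformly consistent derivative. They
showed that a stable one-step method of order $q$ with step $\delta_n=\tau/n$
then has uniform error $O(\delta_n^q)+O_p(\beta_n)$ on $[0,\tau]$. We give a
self-contained proof that consists of one slope estimate and one induction.
It needs no global solution of the estimated equation, no Taylor expansion and
no separate convergence theorem for the numerical method. It does not use the
derivative condition, and it yields an explicit finite-sample bound. The
original conditions are read with constants that are bounded in probability
and, if the trajectory touches the boundary of the range of levels, with the
estimate continued beyond it with bounded slope. Examples show that the
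statement is false if either convention is simply omitted.

\medskip
\noindent KEY WORDS:\quad Autonomous differential equation, longitudinal
snippet data, one-step method, plug-in estimator, uniform convergence.

\head{1.\quad INTRODUCTION}

\noindent In accelerated longitudinal studies, the record of one subject may
reveal little more than a level and a slope. For monotone processes,
\citet{AM} and \citet{VMJ} recovered a time course from such data by
regressing slope on level and solving the resulting differential equation.
\citet{DM} replaced the regression function by a conditional quantile. Their
estimator $\tpsi$ of the quantile trajectory $z$ is computed by a one-step
method from an estimate $\txi$ of the gradient function $\xi$. Their main
result, Theorem~2 of their paper, gives its uniform rate of convergence.

The original proof passes through the exact solution $\tilde z$ of the
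estimated equation. For $\tpsi-\tilde z$ it refers to \citet{AM}. For
$\tilde z-z$ it uses a second partition of the time interval, three families
of initial value problems, and a Taylor expansion whose remainder involves
$\txi'$. The shortest earlier route known to us keeps this decomposition, but
bounds $\tilde z-z$ by the inequality of \citet{Gr} and $\tpsi-\tilde z$ by
the textbook convergence theorem for one-step methods. The decomposition
remains in use for learned vector fields \citep[Section~3.3.2]{FM}. One can
also pass through the numerical solution of the true equation, as
\citet[Theorem~4.1]{CMP} do for Euler's method. In either case errors are
propagated across the whole time interval twice.

Here they are propagated once. The order condition of Dawson and M\"uller is
imposed at points of the \emph{true} trajectory, so that $\tpsi$ can be
compared with $z$ directly. The only property of the estimate needed for this
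comparison is
\[
|\txi(y)-z'(s)|\le \sup_{\J}|\txi-\xi|+K|y-z(s)|,
\]
where $\J$ is the range of levels and $K$ is a Lipschitz constant of $\xi$.
This inequality makes the statistical error part of the local error of a
single step.

The tools are classical. Inserting the true solution into a scheme and solving
the error recursion is the standard way to analyze one-step methods, including
perturbed ones (\citealp{He}; \citealp[Section~7.2]{SB}).
\citet[Appendix~A]{BCLM} argue in this way for learned modified fields, using
a Lipschitz constant of the learned field. For Euler's method, \citet{CMP} use
only the Lipschitz constant of the true field and the size of the
perturbation. Letting the induction hypothesis keep the iterates in the
admissible domain is also a known device; see \citet{Wa}. Our contribution is
the short reduction of the Dawson--M\"uller theorem, for every method that its
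conditions allow, to one such recursion.

Section~2 describes the trajectories and their estimators. Section~3 states
the results, and Section~4 compares the proofs. The complete arguments and
three examples are in the Supplement.

\head{2.\quad QUANTILE TRAJECTORIES AND THEIR ESTIMATION}

\subhead{2.1.\quad The Target}

\noindent Let $Y$ be a smooth process with values in a compact interval $\J$,
observed at a random time $T$. For fixed $0<\alpha<1$, let
$\xi(y)=\xi_\alpha(y)$ be the $\alpha$-quantile of $Y'(T)$ given $Y(T)=y$. As
in \citet{DM}, $\xi$ is continuously differentiable on $\J$, and the target
$z=z_{\alpha,x}:\T\to\J$ solves
\begin{equation}
z'(s)=\xi(z(s)),\qquad z(0)=x,\qquad s\in\T=[0,\tau].
\end{equation}
No other property of $Y$ will be used. In particular, $\xi$ may vanish.

\subhead{2.2.\quad The Numerical Estimator}

\noindent Let $\txi$ be an estimate of $\xi$ from a sample of size $n$. A
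one-step method is given by an increment function $\Phi(y,\delta,\txi)$, which
we abbreviate to $\Phi(y,\delta)$; Euler's method has
$\Phi(y,\delta)=\txi(y)$. With $\delta_n=\tau/n$ and $s_i=i\delta_n$, set
\begin{equation}\label{eq:scheme}
\tpsi(0)=x,\qquad
\tpsi(s_{i+1})=\tpsi(s_i)+\delta_n\Phi(\tpsi(s_i),\delta_n),\qquad 0\le i<n.
\end{equation}
On $(s_i,s_{i+1})$, the function $\tpsi$ may take any values between
$\tpsi(s_i)$ and $\tpsi(s_{i+1})$. This includes linear and piecewise constant
interpolation.

The local accuracy of the method is measured against the exact increment
\begin{equation}\label{eq:Delta}
\Delta(y,\delta)=\frac{w_y(\delta)-y}{\delta},\qquad\text{where}\quad
w_y'=\txi(w_y)\ \text{ on }[0,\delta],\quad w_y(0)=y.
\end{equation}
The corresponding display in \citet{DM} has $-\delta$ in the time argument.
Its value at $\delta=0$ shows that the forward difference is meant.

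\head{3.\quad THEORETICAL RESULTS}

\noindent For fixed $\gamma,\delta_0>0$, let
$U=\{y:|y-z(s)|\le\gamma\text{ for some }s\in\T\}$, and write
$\eps_n=\sup_{\J}|\txi-\xi|$. The conditions of \citet{DM} are the following.

\medskip
\noindent\emph{(C1)} (i) $\eps_n=O_p(\beta_n)$, where $\beta_n\to0$ and
$n\beta_n\to\infty$. (ii) $\txi$ is continuously differentiable on $\J$, and
$\sup_{\J}|\txi'-\xi'|=o_p(1)$.

\smallskip
\noindent\emph{(C2)} $\Phi$ is continuous on $U\times[0,\delta_0]$, and on
this set
\[
|\Phi(y_1,\delta)-\Phi(y_2,\delta)|\le L|\txi(y_1)-\txi(y_2)|.
\]

\noindent\emph{(C3)} For an integer $q\ge1$, all $s\in\T$ and all
$0<\delta\le\delta_0$,
\[
|\Delta(z(s),\delta)-\Phi(z(s),\delta)|\le C\delta^q.
\]

Two conventions that are left implicit in the original statement have to be
fixed. First, the constants $L$ and $C$ do not grow with $n$. We allow them to
be random and require only that they be $O_p(1)$. Second, \emph{(C2)}
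evaluates $\txi$ on $U$, whereas \emph{(C1)} controls it only on $\J$. If $z$
stays in the interior of $\J$, we decrease $\gamma$ so that $U\subset\J$, and
nothing more is needed. If $z$ touches an endpoint, we take $\txi$ to be
continued beyond the endpoints of $\J$ with a Lipschitz constant that is
$O_p(1)$, for instance by its boundary values. Examples~1 and~2 in the
Supplement show that the theorem is false if either convention is simply
omitted. We write $K$ for $\sup_{\J}|\xi'|$, increased if necessary to the
Lipschitz constant of the continuation when one is used.

\begin{theorem}[Theorem 2 of Dawson and M\"uller]\label{thm}
Under (C1)--(C3), with the two conventions above,
\begin{equation}\label{eq:rate}
\sup_{s\in\T}|\tpsi(s)-z(s)|=O(\delta_n^q)+O_p(\beta_n).
\end{equation}
More precisely, put $\eta_n=C\delta_n^q+2(L+1)\eps_n$. For every sample with
\begin{equation}\label{eq:small}
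\delta_n\le\delta_0,\qquad 2K\delta_n\le1,\qquad \tau e^{LK\tau}\eta_n<\gamma,
\end{equation}
the iterates \eqref{eq:scheme} are well defined and satisfy
\begin{equation}\label{eq:bound}
|\tpsi(s_i)-z(s_i)|\le s_i\,e^{LKs_i}\,\eta_n,\qquad 0\le i\le n.
\end{equation}
\end{theorem}

The proof uses neither \emph{(C1)}(ii) nor the continuity of $\Phi$, although
smoothness of $\txi$ may be needed to verify \emph{(C3)} for a given method.

For Euler's method and the classical Runge--Kutta method, the same induction
makes such verification unnecessary. Both have the form
\begin{equation}\label{eq:RK}
\Phi(y,\delta)=\sum_{j=1}^m b_jk_j,\qquad k_1=\txi(y),\qquad
k_{j+1}=\txi(y+a_j\delta k_j),
\end{equation}
with $0\le a_j\le1$, $b_j\ge0$ and $\sum_j b_j=1$.

\begin{proposition}\label{prop}
If $\txi$ satisfies (C1)(i) and is continued beyond $\J$ by its boundary
values, then every method of the form \eqref{eq:RK} satisfies
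$\sup_{s\in\T}|\tpsi(s)-z(s)|=O_p(\beta_n)$.
\end{proposition}

This is useful because the classical Runge--Kutta method can violate
\emph{(C2)}. For $\txi(y)=1+y^2$, it has
$\Phi(y,\delta)-\Phi(-y,\delta)=2y(1+y^2)\delta+O(\delta^2)$, although
$\txi(y)=\txi(-y)$.

\head{4.\quad DISCUSSION}

\noindent Written out in full, the textbook route through $\tilde z$ has five
parts:
\begin{enumerate}
\item[(a)] a continuation argument showing that $\tilde z$ exists and stays in
$U$ on all of $\T$;
\item[(b)] Gronwall's inequality for $\tilde z-z$;
\item[(c)] a Lipschitz bound for $\Phi$, obtained from the derivative
condition \emph{(C1)}(ii);
\item[(d)] a bound for the local error along $\tilde z$, which needs an
argument because \emph{(C3)} concerns points of $z$;
\item[(e)] the induction that proves convergence of one-step methods and keeps
their iterates in $U$.
\end{enumerate}
The proof given here retains only (e). Parts (a)--(d) are replaced by a
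three-term triangle inequality on a single step. Over one step, the true and
estimated equations can be compared by solving the linear inequality
$D\le\delta_n(\eps_n+KD)$, and the only analytic tool is the mean value
theorem.

The accumulation of error in the remaining induction is real. Example~3 shows
that, under \emph{(C1)}--\emph{(C3)}, neither the rate $\beta_n$ nor the
exponential dependence on $K$ can be removed.

\head{SUPPLEMENT: PROOFS}

\noindent\textbf{\emph{Proof of Theorem \ref{thm}:}}
Assume \eqref{eq:small}, and drop the subscript $n$ from $\delta_n$, $\eps_n$
and $\eta_n$. For $y\in U$ and $s\in\T$,
\begin{equation}\label{eq:key}
|\txi(y)-z'(s)|\le\eps+K|y-z(s)|.
\end{equation}
For $y\in\J$ this is the triangle inequality, since $z'(s)=\xi(z(s))$. For
$y\notin\J$, apply it at the nearest endpoint $c$ and add $K|y-c|$.

\smallskip
\emph{The slope estimate.} Fix $0\le s\le\tau-\delta$. Let $D$ be the maximum
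of $|w_{z(s)}(t)-z(s+t)|$ as $t$ runs from $0$ to $\delta$, stopping early if
this distance reaches $\gamma$. The distance vanishes at $t=0$, so the mean
value theorem and \eqref{eq:key} give $D\le\delta(\eps+KD)$. By
\eqref{eq:small}, $D\le2\delta\eps<\gamma$, and there is no early stop. Hence,
for $y\in U$,
\begin{align*}
|\Phi(y,\delta)-\Phi(z(s),\delta)|&\le L\bigl(2\eps+K|y-z(s)|\bigr)
 &&\text{by \emph{(C2)}, and \eqref{eq:key} at $y$ and $z(s)$,}\\
|\Phi(z(s),\delta)-\Delta(z(s),\delta)|&\le C\delta^q
 &&\text{by \emph{(C3)},}\\
\Bigl|\Delta(z(s),\delta)-\frac{z(s+\delta)-z(s)}{\delta}\Bigr|
 &\le D/\delta\le2\eps &&\text{by \eqref{eq:Delta}.}
\end{align*}
Adding these three bounds gives
\begin{equation}\label{eq:slope}
\Bigl|\Phi(y,\delta)-\frac{z(s+\delta)-z(s)}{\delta}\Bigr|
\le\eta+LK|y-z(s)|.
\end{equation}

\emph{The induction.} Let $r_i=|\tpsi(s_i)-z(s_i)|$, so that $r_0=0$. If
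\eqref{eq:bound} holds for some $i<n$, then $r_i<\gamma$ and
$\tpsi(s_i)\in U$. The next iterate is therefore defined, and
\eqref{eq:slope} gives
\[
r_{i+1}\le(1+LK\delta)r_i+\delta\eta
\le s_ie^{LKs_{i+1}}\eta+\delta\eta
\le s_{i+1}e^{LKs_{i+1}}\eta .
\]
This proves \eqref{eq:bound}.

Between grid points the error exceeds $\max_i r_i$ by at most $M\delta$, where
$M=\sup_{\J}|\xi|$ bounds $|z'|$. Thus \eqref{eq:small} implies
\[
\sup_{s\in\T}|\tpsi(s)-z(s)|\le\tau e^{LK\tau}\eta_n+M\delta_n.
\]
By \emph{(C1)}(i), $\delta_n=o(\beta_n)$. Since $q\ge1$ and $K,L,C=O_p(1)$,
the right-hand side is $O_p(\beta_n)$, and \eqref{eq:small} holds with
probability tending to one. This proves \eqref{eq:rate}, whose first term is
in fact absorbed by the second. \qed

\bigskip
\noindent\textbf{\emph{Proof of Proposition \ref{prop}:}}
Now \eqref{eq:key} holds for all real $y$, and $|\txi|\le M+\eps$. The
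difference quotient in \eqref{eq:slope} equals $z'(t)$ for some
$t\in(s,s+\delta)$. Each $k_j$ is a value of $\txi$ at a point within
$\delta(M+\eps)$ of $y$, hence within $|y-z(s)|+\delta(2M+\eps)$ of $z(t)$.
Apply \eqref{eq:key} at time $t$ and average with the weights $b_j$. This
gives \eqref{eq:slope} for all real $y$, with $L=1$ and
$\eta=\eps+K\delta(2M+\eps)=O_p(\beta_n)$. The induction and the passage to
all of $\T$ are unchanged. \qed

\head{SUPPLEMENT: ADDITIONAL MATERIALS}

\noindent Nothing in this section is needed for the proofs. In all three
examples, $x=0$, $\tau=1$, $q=1$, $\beta_n=n^{-1/2}$ and $z\equiv0$.

\medskip
\noindent\textbf{\emph{Example 1: unbounded constants.}}
Let $\J=[-3,3]$, $\xi\equiv0$ and $\txi\equiv\beta_n$, and take
$\Phi(y,\delta,\txi)=\txi(y)+\delta/\txi(0)^2=\beta_n+n\delta$. Then
\emph{(C1)} and \emph{(C2)} hold, and \emph{(C3)} holds for each $n$ with
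$C=n$. However, $\tpsi(1)=1+\beta_n$.

\medskip
\noindent\textbf{\emph{Example 2: an uncontrolled continuation.}}
Let $\J=[-1,0]$, $\xi\equiv0$ and
$\txi(y)=\{\beta_n^4+\max(y,0)^2\}^{1/4}$, and use Euler's method. Then $\txi$
is continuously differentiable on $\mathbb{R}$, \emph{(C1)} holds, and
\emph{(C2)} holds with $L=1$. Since
$w_0''=\frac12(\txi^2)'(w_0)\in[0,\frac12]$, \emph{(C3)} holds with $C=1/4$.
The numbers $u_i=\tpsi(s_i)^{1/2}$ increase, $u_1\ge\delta_n$, and
\[
u_{i+1}^2\ge u_i^2+\delta_nu_i\ge(u_i+\delta_n/3)^2,\qquad 1\le i<n.
\]
Hence $\tpsi(1)\ge1/9$ for every $n$.

\medskip
\noindent\textbf{\emph{Example 3: sharpness.}}
Let $\J=[-1,1]$, $\xi(y)=Ky$ with $K>0$, and $\txi(y)=Ky+\beta_n$. With
Euler's method all conditions hold, and
\[
\tpsi(1)=\beta_n\,\frac{(1+K/n)^n-1}{K}\sim\beta_n\,\frac{e^K-1}{K}.
\]

\medskip
\noindent\textbf{\emph{Other readings of the definitions.}}
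If $\Delta$ in \emph{(C3)} is taken to be the difference quotient of $z$
itself, the third term leading to \eqref{eq:slope} is zero. If \emph{(C3)} is
assumed only for $s\in(0,\tau]$, then for $n\ge2$ one obtains \eqref{eq:slope}
at $s=0$ by letting $s\downarrow0$. Finally, $\tpsi$ may be defined between
grid points by partial steps,
$\tpsi(s_i+h)=\tpsi(s_i)+h\Phi(\tpsi(s_i),h)$. The last step of the proof then
applies with $h\le\delta$ in place of $\delta$, and \eqref{eq:bound} holds at
every $s\in\T$.

\renewcommand{\refname}{\centering\normalfont\normalsize\sffamily REFERENCES}
\end{document}
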